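\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}

\title{Sharp heteroscedastic laws of large numbers in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the inductive mean of a sample in a Hadamard space can be from a target $\mu$, if the $k$-th observation has variance at most $\sigma_k^2$ and mean within distance $\delta_k$ of $\mu$. Our bound on the mean squared error needs no independence if means are taken conditionally. In this generality it is attained for all $(\delta_k)$, all $(\sigma_k)$ and all sample sizes, and independent data can always attain half of it. This is a sharp form of a theorem of K\"ostenberger and Stark. For independent data with arbitrary means, we find a deterministic centering for which the Euclidean variance bound, the H\'ajek--R\'enyi inequality and Kolmogorov's strong law hold unchanged. Finally, we show that the strong law with limit $\mu$ holds for all such independent samples in all Hadamard spaces if and only if $\sum_k\sigma_k^2/k^2<\infty$ and $\delta_k+\sigma_k\min\{1,\delta_k\}\to0$ in Ces\`aro mean. The same criterion governs the Fr\'echet mean.
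\end{abstract}

\section{Introduction}

Covariance matrices, phylogenetic trees and many other kinds of data are points of Hadamard spaces, that is, of complete metric spaces of non-positive curvature \cite{bacak,BH}. Two averages of a sample $X_1,\dots,X_n$ are in common use there. The Fr\'echet mean $b_n$ minimizes the sum of squared distances to the sample. The inductive mean $S_n$ of Sturm \cite{sturm} is obtained by moving from $S_{n-1}$ a fraction $1/n$ of the way towards $X_n$.

For i.i.d.\ data both are well understood. Sturm bounded the mean squared error of $S_n$ by $\Var(X_1)/n$ and proved a strong law for bounded variables. Yokota \cite{yokota} extended the strong law to integrable variables, and Pischke \cite{pischke} made this quantitative. Boukhateb, Brunel and Stromme \cite{BBS} treat both means under a positive upper curvature bound.

For independent data with a common mean, error bounds are due to Brunel and Serres \cite{BS1,BS2}. If the means differ, most results concern $b_n$. Kendall and Le \cite{KL} proved a weak law. Sch\"otz \cite{schoetz} proved a sharp $L^2$ bound for the distance from $b_n$ to the barycenter of the averaged law, and Rico and Sch\"otz \cite{RS} consider dependent data. For the inductive mean, the best result known to us is the main theorem of K\"ostenberger and Stark \cite{KS}. For independent $X_k$ with means $\mu_k$, and any point $\mu$, it states that
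\begin{equation}\label{eq:KS}
\E\, d(S_n,\mu)^2\le \frac{6D_n}{n}\sum_{k=1}^n d(\mu_k,\mu)+\frac1{n^2}\sum_{k=1}^n\Var(X_k),
\end{equation}
where $D_n=\max_{k\le n}\max\{d(\mu_k,\mu),\E\, d(X_k,\mu_k)\}$. They deduce a strong law if $n^{-1}\sum_{k\le n}d(\mu_k,\mu)=O(n^{-p})$ and $d(X_k,\mu)\le Ck^q$ almost surely, with $0\le q<\min\{1/4,p-1/2\}$. They leave open whether the Fr\'echet mean obeys a heteroscedastic strong law.

In Euclidean space the first term of \eqref{eq:KS} can be replaced by the square of the average of the $d(\mu_k,\mu)$, so the bias does not depend on the spread of the data. Our aim is to determine how much interaction between bias and spread non-positive curvature really causes. Let $\delta_k$ and $\sigma_k^2$ be upper bounds for $d(\mu_k,\mu)$ and $\Var(X_k)$. Our results are the following.
\begin{enumerate}
\item Theorem \ref{thm:main} gives $\E\, d(S_n,\mu)^2\le r_n^2$, where $r_n$ is computed from $(\delta_k)$ and $(\sigma_k)$ by a recursion in the Euclidean plane. It also gives a closed formula for $r_n$ up to a factor $2$. With conditional means in place of means, independence is not needed.
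\item Theorem \ref{thm:sharp} shows that equality is attained for all $(\delta_k)$ and $(\sigma_k)$, simultaneously for all $n$. Independent data can always attain $r_n^2/2$, and in general no more.
\item Theorem \ref{thm:center} and Corollary \ref{cor:kolmogorov} concern independent data with no assumption on the means. They provide deterministic points $s_n$ with $\E\, d(S_n,s_n)^2\le n^{-2}\sum_{k\le n}\Var(X_k)$, a maximal inequality, and a strong law. Proposition \ref{prop:bias} bounds $d(s_n,\mu)$ by first moments, and contains \eqref{eq:KS} with a smaller constant.
\item Corollary \ref{cor:lln} and Theorems \ref{thm:frechet} and \ref{thm:necessary} give necessary and sufficient conditions on $(\delta_k)$ and $(\sigma_k)$ for the $L^2$ law and for the strong law. They are the same for $S_n$ and $b_n$, which answers the question from \cite{KS}. In the situation above, $q<\min\{1/2,p\}$ is enough, and only the standard deviations have to be $O(k^q)$.
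\end{enumerate}

\section{Sharp Heteroscedastic Laws of Large Numbers}

Let $(H,d)$ be a Hadamard space, and let $t\mapsto x\oplus_t y$, $t\in[0,1]$, be the geodesic from $x$ to $y$. We use the following inequalities \cite[Propositions 2.3, 2.4, Corollary 2.5]{sturm}:
\begin{gather}
d(z,x\oplus_ty)^2\le(1-t)d(z,x)^2+t\,d(z,y)^2-t(1-t)d(x,y)^2,\label{eq:npc}\\
|d(x,u)^2-d(x,v)^2-d(y,u)^2+d(y,v)^2|\le 2d(x,y)d(u,v),\label{eq:quad}\\
d(x\oplus_ty,x'\oplus_ty')\le(1-t)d(x,x')+t\,d(y,y').\label{eq:convex}
\end{gather}
Random variables are Borel measurable with separable range, and $X\in\mathcal L^p(H)$ means $\E\, d(X,z)^p<\infty$ for some $z$. The mean $\E X$ of $X\in\mathcal L^1(H)$ is the minimizer of $z\mapsto\E(d(X,z)^2-d(X,y)^2)$, where $y$ is any fixed point. For $X\in \mathcal L^2(H)$ we put $\Var(X)=\E\, d(X,\E X)^2$. By \cite[Proposition 4.4, Theorem 6.3]{sturm},
\begin{align}
\E\, d(X,z)^2&\ge\Var(X)+d(z,\E X)^2 &&\text{for }X\in\mathcal L^2(H),\ z\in H,\label{eq:var}\\
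d(\E X,\E Y)&\le\E\, d(X,Y)&&\text{for }X,Y\in\mathcal L^1(H).\label{eq:W1}
\end{align}
We fix $\mu\in H$. The inductive mean is given by $S_0=\mu$ and $S_k=S_{k-1}\oplus_{1/k}X_k$, so that $S_1=X_1$. The Fr\'echet mean $b_n$ minimizes $z\mapsto\sum_{k\le n}d(X_k,z)^2$. If primes refer to a second sample, \eqref{eq:convex} and \eqref{eq:W1} give
\begin{equation}\label{eq:contract}
\max\{d(S_n,S_n'),d(b_n,b_n')\}\le\frac1n\sum_{k=1}^nd(X_k,X_k').
\end{equation}

With the metric $d_2(X,Y)=(\E\, d(X,Y)^2)^{1/2}$, the space $\mathcal L^2(H)$ modulo null sets is a Hadamard space whose geodesics are taken pointwise \cite{sturm}. The variables measurable with respect to a $\sigma$-field $\mathcal G$ form a closed convex subset. The conditional mean $M=\E(X\mid\mathcal G)$ is the point of this subset nearest to $X$ \cite{sturm-mart}. As for every such projection \cite[Proposition 2.6]{sturm},
\begin{equation}\label{eq:pyth}
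d_2(Z,X)^2\ge d_2(Z,M)^2+d_2(M,X)^2\qquad\text{for all $\mathcal G$-measurable }Z\in\mathcal L^2(H).
\end{equation}
If $X$ is independent of $\mathcal G$, then $M=\E X$ by \eqref{eq:var}.

Let $(\delta_k)_{k\ge1}$ and $(\sigma_k)_{k\ge1}$ be non-negative numbers, and put $v_n^2=n^{-2}\sum_{k\le n}\sigma_k^2$. We define $r_0=0$ and
\begin{equation}\label{eq:r}
r_k=\max\Bigl\{\tfrac1k|(k-1)z+a+w|\ :\ |z|\le r_{k-1},\ |a|\le\delta_k,\ |w|\le\sigma_k,\ \langle w,z-a\rangle\le0\Bigr\},
\end{equation}
where $z,a,w\in\R^2$. Here $z$ stands for the current average, $a$ for the next mean and $w$ for the noise. The last constraint says that the noise, seen from $a$, makes an angle of at least $\pi/2$ with $z$.

The following variant of Alexandrov's lemma \cite[I.2.16]{BH} reduces one step of the inductive mean to the plane.

\begin{lemma}\label{lem:four}
Let $\mu,z,a,x$ be points of a Hadamard space, and let $y=z\oplus_tx$. Let $\bar z,\bar a,\bar x\in\R^2$ be a comparison triangle for $z,a,x$, and put $\bar y=(1-t)\bar z+t\bar x$. Then there is $\bar\mu\in\R^2$ with
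\[
|\bar\mu-\bar z|\le d(\mu,z),\qquad|\bar\mu-\bar a|\le d(\mu,a),\qquad|\bar\mu-\bar y|\ge d(\mu,y).
\]
\end{lemma}

\begin{proof}
Let $L$ be a line through $\bar z$ and $\bar a$. Choose a comparison triangle $\hat\mu,\bar z,\bar a$ for $\mu,z,a$, such that $\hat\mu$ and $\bar y$ lie in opposite closed half-planes bounded by $L$. For $q\in[z,a]$ with comparison point $\bar q\in[\bar z,\bar a]$, comparison in the two triangles gives
\begin{equation}\label{eq:broken}
d(\mu,y)\le d(\mu,q)+d(q,y)\le|\hat\mu-\bar q|+|\bar q-\bar y|.
\end{equation}
If $[\hat\mu,\bar y]$ meets $[\bar z,\bar a]$, we can therefore take $\bar\mu=\hat\mu$.

Otherwise $[\hat\mu,\bar y]$ meets $L$ in a point $c\notin[\bar z,\bar a]$. Let $e$ be the endpoint of $[\bar z,\bar a]$ nearest to $c$, and let $e'$ be the other one. Rotate $\hat\mu$ about $e$ to the point $\bar\mu$ for which $e\in[\bar\mu,\bar y]$. The distance to $e$ is unchanged, and \eqref{eq:broken} with $\bar q=e$ gives $|\bar\mu-\bar y|\ge d(\mu,y)$. If $e'=e$ we are done. If not, $c\in[\hat\mu,\bar y]$ implies
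\[
\angle_e(\bar\mu,e')=\angle_e(\bar y,c)\le\pi-\angle_e(\hat\mu,c)=\angle_e(\hat\mu,e'),
\]
and so $|\bar\mu-e'|\le|\hat\mu-e'|$ by the law of cosines.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X_k\in\mathcal L^2(H)$, $k\ge1$, be adapted to a filtration $(\F_k)_{k\ge0}$. Put $\mu_k=\E(X_k\mid\F_{k-1})$, and assume
\begin{equation}\label{eq:class}
\E\, d(\mu_k,\mu)^2\le\delta_k^2\qquad\text{and}\qquad\E\, d(X_k,\mu_k)^2\le\sigma_k^2\qquad\text{for all }k.
\end{equation}
Then, for every $n$,
\[
\E\, d(S_n,\mu)^2\le r_n^2.
\]
Moreover $u_n/2\le r_n\le u_n$, where, with all indices in $\{1,\dots,n\}$,
\begin{equation}\label{eq:u}
u_n=\frac1n\sum_{k=1}^n\delta_k+\frac1n\min_{A\subseteq\{1,\dots,n\}}\biggl\{\sum_{k\in A}\sigma_k+\Bigl(\sum_{k\notin A}(\sigma_k^2+2k\sigma_k\delta_k)\Bigr)^{1/2}\biggr\}.
\end{equation}
\end{theorem}

For independent variables we always use the natural filtration. Then \eqref{eq:class} reads $d(\E X_k,\mu)\le\delta_k$ and $\Var(X_k)\le\sigma_k^2$.

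\begin{proof}
Suppose $d_2(S_{k-1},\mu)\le r_{k-1}$, which holds for $k=1$. Apply Lemma \ref{lem:four} in $\mathcal L^2(H)$ with $z=S_{k-1}$, $a=\mu_k$, $x=X_k$ and $t=1/k$. Translate so that $\bar\mu=0$, and put $w=\bar x-\bar a$. Then $|\bar z|\le r_{k-1}$, $|\bar a|\le\delta_k$ and $|w|\le\sigma_k$. Inequality \eqref{eq:pyth} says that $\langle w,\bar z-\bar a\rangle\le0$. Hence $d_2(S_k,\mu)\le|\bar y|\le r_k$, and the first claim follows by induction.

For the upper bound on $r_n$ we use that, for non-negative numbers with $R_0=0$,
\begin{equation}\label{eq:rec}
R_k^2\le(R_{k-1}+\ell_k)^2+q_k\ \text{ for all }k\le n\quad\Longrightarrow\quad R_n\le\sum_{k=1}^n\ell_k+\Bigl(\sum_{k=1}^nq_k\Bigr)^{1/2}.
\end{equation}
This follows by induction from $(\ell+\sqrt Q)^2+q\le(\ell+\sqrt{Q+q})^2$. Now let $R_k=kr_k$. The constraints in \eqref{eq:r} imply $\langle w,(k-1)z+a\rangle\le k\langle w,a\rangle\le k\sigma_k\delta_k$. Thus we have both
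\[
R_k\le R_{k-1}+\delta_k+\sigma_k\qquad\text{and}\qquad R_k^2\le(R_{k-1}+\delta_k)^2+\sigma_k^2+2k\sigma_k\delta_k.
\]
Using the first bound for $k\in A$ and the second for $k\notin A$, we get $r_n\le u_n$ from \eqref{eq:rec}.

For the lower bound, fix a unit vector $e$, and make three choices in \eqref{eq:r}, each with $a=\delta_ke$ and $|z|=r_{k-1}$. First, $z=r_{k-1}e$ and $w=0$ give $R_k\ge R_{k-1}+\delta_k$. Second, if $r_{k-1}<\delta_k$, then $z=r_{k-1}e$ and $w=\sigma_ke$ give $R_k\ge R_{k-1}+\delta_k+\sigma_k$. Third, if $r_{k-1}\ge\delta_k$, we take $z$ with $\langle z,e\rangle=\delta_k$, and $w=\sigma_ke$. This gives
\begin{equation}\label{eq:tangent}
R_k^2\ge R_{k-1}^2+2(k-1)\delta_k(\delta_k+\sigma_k)+(\delta_k+\sigma_k)^2\ge R_{k-1}^2+\sigma_k^2+2k\sigma_k\delta_k.
\end{equation}
Let $A=\{k\le n:r_{k-1}<\delta_k\}$. As $R_k$ is non-decreasing, summation yields
\[
R_n\ge\sum_{k=1}^n\delta_k+\sum_{k\in A}\sigma_k\qquad\text{and}\qquad R_n^2\ge\sum_{k\notin A}(\sigma_k^2+2k\sigma_k\delta_k).
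\]
Hence $u_n\le2r_n$.
\end{proof}

If all $\delta_k$ vanish, then $r_n=v_n$, which is the bound of \cite{sturm,BS1}. If $\delta_k=\delta$ and $\sigma_k=\sigma$ for all $k$, then \eqref{eq:tangent} holds for every $k$, because $R_1=\delta+\sigma$ and $r_k\ge\delta$ for $k\ge1$. Together with the choice $A=\emptyset$ this gives
\begin{equation}\label{eq:constant}
0\le r_n-\sqrt{\sigma^2/n+(1+1/n)\sigma\delta}\le\delta.
\end{equation}

For independent data, bias and fluctuation can be separated. In a linear space one centers at the average of the means. Here we use instead a sequence built from the laws of the $X_k\in\mathcal L^1(H)$. Put $s_0=\mu$, and let $s_k$ be the mean of the mixture which gives weight $1-1/k$ to the point $s_{k-1}$ and weight $1/k$ to the law of $X_k$. For $X_k\in\mathcal L^2(H)$ this is
\[
s_k=\operatorname*{arg\,min}_{z\in H}\bigl\{(k-1)d(s_{k-1},z)^2+\E\, d(X_k,z)^2\bigr\}.
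\]
It is a proximal step \cite{bacak}; for a fixed law, such iterations appear in the work of Lim and P\'alfia \cite{LP}. For $n\geq1$ the point $s_n$ does not depend on $\mu$. It equals $n^{-1}\sum_{k\le n}\E X_k$ in a Hilbert space, and it equals the common mean of the $X_k$ if there is one.

\begin{theorem}\label{thm:center}
Let $X_k\in\mathcal L^2(H)$, $k\ge1$, be independent. For all $n\ge1$ and $\varepsilon>0$,
\begin{gather}
\E\, d(S_n,s_n)^2\le\frac1{n^2}\sum_{k=1}^n\Var(X_k),\label{eq:bien}\\
\mathbb P\Bigl(\sup_{k\ge n}d(S_k,s_k)>\varepsilon\Bigr)\le\frac1{\varepsilon^2}\biggl(\frac1{n^2}\sum_{k=1}^n\Var(X_k)+\sum_{k>n}\frac{\Var(X_k)}{k^2}\biggr).\label{eq:HR}
\end{gather}
In particular, $d(S_n,s_n)\to0$ almost surely if $\sum_k\Var(X_k)/k^2<\infty$.
\end{theorem}

\begin{proof}
Fix $k$, and write $X=X_k$, $y=s_{k-1}$, $s=s_k$, $g=d(y,s)$ and $h=d(s,\E X)$. Inequality \eqref{eq:var} for the mixture defining $s$ says that, for all $z\in H$,
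\begin{equation}\label{eq:prox}
(k-1)d(y,z)^2+\E\, d(X,z)^2\ge k\,d(z,s)^2+(k-1)g^2+\E\, d(X,s)^2.
\end{equation}
Taking $z=\E X$ and using $d(y,\E X)\le g+h$, we obtain
\begin{equation}\label{eq:PL}
\E\, d(X,s)^2-\Var(X)\le2(k-1)gh-h^2\le(k-1)^2g^2.
\end{equation}
For arbitrary $z$, Inequality \eqref{eq:npc} gives
\[
k^2\,\E\, d(z\oplus_{1/k}X,s)^2\le k(k-1)d(z,s)^2+k\,\E\, d(X,s)^2-(k-1)\E\, d(X,z)^2.
\]
We bound $\E\, d(X,z)^2$ from below by \eqref{eq:prox}. The terms containing $d(z,s)$ cancel, and by \eqref{eq:PL}
\begin{align*}
k^2\,\E\, d(z\oplus_{1/k}X,s)^2&\le(k-1)^2d(z,y)^2+\E\, d(X,s)^2-(k-1)^2g^2\\
&\le(k-1)^2d(z,y)^2+\Var(X).
\end{align*}
By independence, this means
\[
\E\bigl(k^2d(S_k,s_k)^2\mid\F_{k-1}\bigr)\le(k-1)^2d(S_{k-1},s_{k-1})^2+\Var(X_k).
\]
Taking expectations and summing proves \eqref{eq:bien}. If the series in \eqref{eq:HR} is finite, the same inequality shows that $d(S_k,s_k)^2+\sum_{j>k}\Var(X_j)/j^2$ is a non-negative supermartingale. Its maximal inequality, together with \eqref{eq:bien}, gives \eqref{eq:HR}. The right-hand side of \eqref{eq:HR} then tends to zero by Kronecker's lemma.
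\end{proof}

In Hilbert spaces \eqref{eq:bien} is an identity, and on the line \eqref{eq:HR} is the inequality of H\'ajek and R\'enyi \cite{HR}. Kolmogorov's truncation argument now removes the second moments.

\begin{corollary}\label{cor:kolmogorov}
Let $X_k\in\mathcal L^1(H)$ be independent, and put $\xi_k=d(X_k,\E X_k)$. If
\[
\sum_{k=1}^\infty\E\min\{1,\xi_k^2/k^2\}<\infty\qquad\text{and}\qquad\frac1n\sum_{k=1}^n\E(\xi_k1_{\{\xi_k>k\}})\to0,
\]
then $d(S_n,s_n)\to0$ almost surely.
\end{corollary}

\begin{proof}
Let $X_k'=X_k$ if $\xi_k\le k$, and $X_k'=\E X_k$ otherwise. Then $\Var(X_k')\le\E(\xi_k^21_{\{\xi_k\le k\}})$, so $d(S_n',s_n')\to0$ almost surely by Theorem \ref{thm:center}. By the Borel--Cantelli lemma, almost surely $X_k=X_k'$ for all large $k$, and then $d(S_n,S_n')\to0$ by \eqref{eq:contract}. Finally, \eqref{eq:W1} gives $k\,d(s_k,s_k')\le(k-1)d(s_{k-1},s_{k-1}')+\E(\xi_k1_{\{\xi_k>k\}})$, so $d(s_n,s_n')\to0$.
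\end{proof}

Both conditions hold for i.i.d.\ integrable variables, so Corollary \ref{cor:kolmogorov} contains the Hadamard space case of Yokota's law \cite{yokota}. Next we locate $s_n$. As in \eqref{eq:KS}, only first moments enter the bias.

\begin{proposition}\label{prop:bias}
Let $X_k\in\mathcal L^2(H)$ be independent with $d(\E X_k,\mu)\le\delta_k$, and put $m_k=\E\, d(X_k,\E X_k)$. For every $A\subseteq\{1,\dots,n\}$,
\begin{equation}\label{eq:bias}
n\,d(s_n,\mu)\le\sum_{k=1}^n\delta_k+\sum_{k\in A}m_k+\Bigl(2\sum_{k\notin A}km_k\delta_k\Bigr)^{1/2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:five}
n^2\,\E\, d(S_n,\mu)^2\le\sum_{k=1}^n\Var(X_k)+\Bigl(\sum_{k=1}^n\delta_k\Bigr)^2+2\sum_{k=1}^n\delta_k\Bigl(km_k+\sum_{j<k}m_j\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Both bounds increase with the $\delta_k$, so we may assume $\delta_k=d(\E X_k,\mu)$. Put
\[
\Gamma_k(z)=k(k-1)d(z,\mu)^2+k\bigl(\E\, d(X_k,\mu)^2-\Var(X_k)\bigr)-(k-1)d(z,\E X_k)^2.
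\]
The triangle inequality gives $\E\, d(X_k,\mu)^2-\Var(X_k)\le2m_k\delta_k+\delta_k^2$ and $d(z,\E X_k)\ge|d(z,\mu)-\delta_k|$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma_k(z)\le\bigl((k-1)d(z,\mu)+\delta_k\bigr)^2+2km_k\delta_k.
\end{equation}
Take $z=\mu$ in \eqref{eq:prox} and multiply by $k$. Since $\E\, d(X,s)^2\ge\Var(X)+h^2$ and $k((k-1)g^2+h^2)\ge(k-1)(g+h)^2$, we get $k^2d(s_k,\mu)^2\le\Gamma_k(s_{k-1})$. By \eqref{eq:W1} we also have $k\,d(s_k,\mu)\le(k-1)d(s_{k-1},\mu)+\delta_k+m_k$. Using the latter bound for $k\in A$ and the former for $k\notin A$, we obtain \eqref{eq:bias} from \eqref{eq:Gamma} and \eqref{eq:rec}.

By \eqref{eq:npc}, \eqref{eq:var} and independence, $k^2\E\, d(S_k,\mu)^2\le\E\,\Gamma_k(S_{k-1})+\Var(X_k)$. Expand the square in \eqref{eq:Gamma}, and note that $(k-1)\E\, d(S_{k-1},\mu)\le\sum_{j<k}(m_j+\delta_j)$ by \eqref{eq:contract}. Summing over $k$ gives \eqref{eq:five}.
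\end{proof}

If $m_k,\delta_k\le D_n$ for $k\le n$, the last two terms of \eqref{eq:five} add up to at most $5nD_n\sum_{k\le n}\delta_k$. So \eqref{eq:five} implies \eqref{eq:KS}, with $5$ in place of $6$.

The laws of large numbers with limit $\mu$ are governed by three conditions:
\begin{gather}
\frac1n\sum_{k=1}^n\bigl(\delta_k+\sigma_k\min\{1,\delta_k\}\bigr)\to0,\tag{B}\label{B}\\
\frac1{n^2}\sum_{k=1}^n\sigma_k^2\to0,\tag{V}\label{V}\\
\sum_{k=1}^\infty\frac{\sigma_k^2}{k^2}<\infty.\tag{K}\label{K}
\end{gather}
By Kronecker's lemma, \eqref{K} implies \eqref{V}.

\begin{corollary}\label{cor:lln}
Assume \eqref{eq:class} and \eqref{B}. If \eqref{V} holds, then $r_n\to0$, and $S_n\to\mu$ in $\mathcal L^2(H)$. If \eqref{K} holds and the $X_k$ are independent, then $S_n\to\mu$ almost surely.
\end{corollary}

\begin{proof}
Take $A=\{k\le n:\delta_k>1\}$ in \eqref{eq:u} and \eqref{eq:bias}, and use $k\le n$ and $m_k\le\sigma_k$. This gives $u_n\to0$ and $s_n\to\mu$, respectively. Now apply Theorems \ref{thm:main} and \ref{thm:center}.
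\end{proof}

If $n^{-1}\sum_{k\le n}\delta_k=O(n^{-p})$ and $\sigma_k=O(k^q)$, then \eqref{B} and \eqref{K} hold whenever $0\le q<\min\{1/2,p\}$. If the variances are bounded, $n^{-1}\sum_{k\le n}\delta_k\to0$ is enough, at any rate.

\section{Fr\'echet Means in Hadamard Spaces}

The Fr\'echet mean satisfies no recursion, but it can be controlled pathwise by the inductive mean. The next lemma rests on a one-sided version of Welford's updating formula for the sample variance \cite{welford}.

\begin{lemma}\label{lem:welford}
Put $\zeta_k=d(X_k,\mu)^2-d(X_k,S_{k-1})^2$. Then
\[
d(b_n,\mu)^2\le\frac1n\sum_{k=1}^n\frac{d(X_k,\mu)^2}k+\frac1n\sum_{k=1}^n\frac{k-1}k\,\zeta_k.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:npc},
\[
k\,d(S_k,b_n)^2\le(k-1)d(S_{k-1},b_n)^2+d(X_k,b_n)^2-\frac{k-1}kd(S_{k-1},X_k)^2.
\]
We sum over $k\le n$, and then apply \eqref{eq:var} to the empirical distribution. This gives
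\[
\sum_{k=1}^n\frac{k-1}kd(S_{k-1},X_k)^2\le\sum_{k=1}^nd(X_k,b_n)^2\le\sum_{k=1}^nd(X_k,\mu)^2-n\,d(b_n,\mu)^2,
\]
which is the claim.
\end{proof}

We also use that, for $c_k\ge0$,
\begin{equation}\label{eq:dyadic}
\frac1{n^2}\sum_{k=1}^nkc_k\to0\quad\Longrightarrow\quad\frac1n\sum_{k=1}^nc_k\to0.
\end{equation}
Indeed, the hypothesis shows that the sum of the $c_k$ over $2^{j-1}<k\le2^j$ is $o(2^j)$.

\begin{theorem}\label{thm:frechet}
Let $X_k\in\mathcal L^2(H)$ be independent, and assume \eqref{eq:class} and \eqref{B}. If \eqref{V} holds, then $b_n\to\mu$ in $\mathcal L^2(H)$. If \eqref{K} holds, then $b_n\to\mu$ almost surely.
\end{theorem}

\begin{proof}
First replace $X_k$ by the constant $\mu$ whenever $\delta_k>1$. By \eqref{eq:contract} this moves $b_n$ by at most $n^{-1}\sum_{k\le n,\,\delta_k>1}d(X_k,\mu)$. The summands are independent, with means at most $\delta_k+\sigma_k$. Their variances are at most $\sigma_k^2$, since $|d(X_k,\mu)-d(\mu_k,\mu)|\le d(X_k,\mu_k)$. By \eqref{B} and the classical laws of large numbers, the average tends to zero in $L^2$ under \eqref{V}, and almost surely under \eqref{K}. Hence we may assume $\delta_k\le1$ for all $k$.

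Let $I_n$ and $II_n$ be the two terms in Lemma \ref{lem:welford}. We have $\E\, d(X_k,\mu)^2\le2(\sigma_k^2+1)$, so \eqref{V} and \eqref{eq:dyadic} give $\E I_n\to0$. By independence and \eqref{eq:var},
\begin{equation}\label{eq:drift}
\E(\zeta_k\mid\F_{k-1})\le\E\, d(X_k,\mu)^2-\Var(X_k)\le2\sigma_k\delta_k+\delta_k^2.
\end{equation}
The right-hand side tends to zero in Ces\`aro mean by \eqref{B}. Thus $\limsup_n\E II_n\le0$, which proves the first claim.

Now assume \eqref{K}. Then $\sum_kd(X_k,\mu)^2/k^2$ has finite expectation, and $I_n\to0$ almost surely by Kronecker's lemma. By \eqref{eq:quad}, the variable $\zeta_k$ differs from the $\F_{k-1}$-measurable variable $d(\mu_k,\mu)^2-d(\mu_k,S_{k-1})^2$ by at most $2d(X_k,\mu_k)d(S_{k-1},\mu)$. By independence and Theorem \ref{thm:main}, the martingale differences $\tilde\zeta_k=\frac{k-1}k(\zeta_k-\E(\zeta_k\mid\F_{k-1}))$ therefore satisfy
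\[
\E\tilde\zeta_k^2\le4\sigma_k^2r_{k-1}^2.
\]
The sequence $(r_k)$ is bounded by Corollary \ref{cor:lln}. So $\sum_k\tilde\zeta_k/k$ is an $L^2$-bounded martingale and converges almost surely. Kronecker's lemma gives $n^{-1}\sum_{k\le n}\tilde\zeta_k\to0$. Together with \eqref{eq:drift}, we get $\limsup_nII_n\le0$ almost surely.
\end{proof}

\section{Extremal Examples}

Our examples are relatives of the open books of \cite{hotz}, with many spines in different directions. Let $f:\R^2\to H$ be an isometric embedding into a Hadamard space. For $a,w\in\R^2$ put
\[
P(a,w)=\{u\in\R^2:\langle w,u-a\rangle\le0\}.
\]
Glue a new copy of $\R^2$ to $H$ by identifying each $u\in P(a,w)$ with $f(u)$. By Reshetnyak's theorem \cite[II.11.1]{BH}, gluing two Hadamard spaces along isometric closed convex subsets gives a Hadamard space which contains both isometrically. We call the embedding $f'$ of the new plane a \emph{branch} of $f$ along $P(a,w)$. It agrees with $f$ on $P(a,w)$, and for $\theta\ge0$
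\[
d\bigl(f(a+\theta w),f'(a+\theta w)\bigr)=2\min_{u\in P(a,w)}|a+\theta w-u|=2\theta|w|.
\]
So $f(a)$ is the midpoint of $f(a+\theta w)$ and $f'(a+\theta w)$, and hence the mean of a fair choice between them. We may attach countably many branches one after another. The increasing union is a CAT$(0)$ space, and its completion is a Hadamard space \cite[II.3.11]{BH}. Below, $\epsilon_1,\epsilon_2,\dots$ are independent fair signs.

\begin{theorem}\label{thm:sharp}
Let $(\delta_k)$ and $(\sigma_k)$ be arbitrary non-negative sequences.
\begin{enumerate}
\item There are a Hadamard space, a point $\mu$ and an adapted sequence satisfying \eqref{eq:class}, such that surely $d(S_n,\mu)=r_n$ for all $n$.
\item There are a Hadamard space, a point $\mu$ and an independent sequence satisfying \eqref{eq:class}, such that for all $n$
\[
\E\, d(S_n,\mu)^2\ge\tfrac12r_n^2,\qquad\text{and surely}\qquad d(S_n,\mu)\ge r_n-v_n.
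\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first construct $z_k,a_k,w_k\in\R^2$ with $z_0=0$, $|a_k|\le\delta_k$, $|w_k|\le\sigma_k$, and
\begin{equation}\label{eq:path}
kz_k=(k-1)z_{k-1}+a_k+w_k,\qquad|z_k|=r_k,\qquad 0,z_{k-1}\in P_k:=P(a_k,w_k).
\end{equation}
Given $z_{k-1}$, take a maximizer $(z,a,w)$ in \eqref{eq:r}. For fixed $a$ and $w$ the objective is convex in $z$, and $z$ ranges over the intersection of a disc with $P(a,w)$. All extreme points of this set have norm $r_{k-1}$. So we may assume $|z|=r_{k-1}$ and, after a rotation, $z=z_{k-1}$. It remains to check $0\in P(a,w)$, that is, $\langle w,a\rangle\ge0$. If this failed, $p=(k-1)z+a$ would satisfy $\langle w,p\rangle\le k\langle w,a\rangle<0$. Choose $w'\perp z-a$ with $|w'|=|w|$ and $\langle w',p\rangle\ge0$. Then $|p+w'|>|p+w|$, which contradicts maximality.

For the first part, start with $\R^2$, $\mu=0$ and $f_\emptyset=\mathrm{id}$. For each word $\omega\in\{+,-\}^{k-1}$, let $f_{\omega+}=f_\omega$, and let $f_{\omega-}$ be a new branch of $f_\omega$ along $P_k$. Since $0\in P_k$ for all $k$, all these embeddings send $0$ to $\mu$. Put
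\[
F_k=f_{\epsilon_1\dots\epsilon_k},\qquad X_k=F_k(a_k+w_k),
\]
and let $\F_k$ be generated by $\epsilon_1,\dots,\epsilon_k$. Then $\mu_k=F_{k-1}(a_k)$. So $d(\mu_k,\mu)=|a_k|$ and $d(X_k,\mu_k)=|w_k|$, and \eqref{eq:class} holds. If $S_{k-1}=F_{k-1}(z_{k-1})$, then also $S_{k-1}=F_k(z_{k-1})$, because $z_{k-1}\in P_k$. The geodesic from $S_{k-1}$ to $X_k$ then lies in the plane $F_k(\R^2)$, and $S_k=F_k(z_k)$. By induction, $d(S_n,\mu)=|z_n|=r_n$.

For the second part, we use only as much of $w_k$ as keeps the inductive mean in one fixed plane. The remaining variance goes into an additional coordinate. Put $y_0=0$. Let $\theta_k$ be the largest $\theta\in[0,1]$ with
\begin{equation}\label{eq:theta}
(k-1)\langle w_k,y_{k-1}-a_k\rangle+\theta|w_k|^2\le0,
\end{equation}
and let $\theta_k=0$ if there is none. Define $y_k$ by $ky_k=(k-1)y_{k-1}+a_k+\theta_kw_k$. Let $G$ be the Hadamard space obtained from $\R^2$ by attaching, for each $k$, one branch $g_k^-$ of the identity along $P_k$, and put $g_k^+=\mathrm{id}$. In $H=G\times\R$, with $\mu=(0,0)$, define
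\[
X_k=\Bigl(g_k^{\epsilon_k}(a_k+\theta_kw_k),\ \epsilon_k\sqrt{1-\theta_k^2}\,|w_k|\Bigr).
\]
These variables are independent, with $\E X_k=(a_k,0)$ and $\Var(X_k)=|w_k|^2$.

Geodesics in $H$ are taken coordinatewise. We show by induction that the first coordinate of $S_k$ is the point $y_k$ of the original plane. If $\theta_kw_k=0$, the $k$-th step takes place in that plane. Otherwise \eqref{eq:theta} holds with $\theta=\theta_k>0$, which implies $y_{k-1},y_k\in P_k$. Both points are then fixed by $g_k^\pm$, so the step ends at $g_k^{\epsilon_k}(y_k)=y_k$ for either sign. Consequently
\[
d(S_n,\mu)\ge|y_n|,\qquad\E\, d(S_n,\mu)^2=|y_n|^2+\tau_n^2,\qquad\tau_n^2:=\frac1{n^2}\sum_{k=1}^n(1-\theta_k^2)|w_k|^2\le v_n^2.
\]

Finally we compare $y_n$ with $z_n$. The vectors $\Delta_k=k(z_k-y_k)$ satisfy $\Delta_k=\Delta_{k-1}+(1-\theta_k)w_k$. If $\theta_k<1$, the left-hand side of \eqref{eq:theta} is non-negative at $\theta=\theta_k$. Since $z_{k-1}\in P_k$, this gives $\langle w_k,\Delta_{k-1}\rangle\le\theta_k|w_k|^2$. In all cases, therefore,
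\[
|\Delta_k|^2\le|\Delta_{k-1}|^2+\bigl(2\theta_k(1-\theta_k)+(1-\theta_k)^2\bigr)|w_k|^2=|\Delta_{k-1}|^2+(1-\theta_k^2)|w_k|^2.
\]
Hence $|z_n-y_n|\le\tau_n$ and $r_n\le|y_n|+\tau_n$. Both assertions follow.
\end{proof}

\begin{remark}
The factor $1/2$ cannot be increased. For $\delta_1=\sigma_2=0$ and $\sigma_1=\delta_2=1$ we have $r_2=1$. For independent data with these bounds, $X_2$ is a constant and $\E X_1=\mu$, so \eqref{eq:npc} and \eqref{eq:var} give $4\E\, d(S_2,\mu)^2\le\Var(X_1)+d(X_2,\mu)^2\le2$. On the other hand, independent data attain $r_n$ asymptotically whenever $v_n=o(r_n)$. By \eqref{eq:constant}, means within $\delta$ of $\mu$ can thus produce a limiting error of at least $\sqrt{\sigma\delta}$, where the Euclidean error is at most $\delta$.
\end{remark}

We can now show that the conditions of Corollary \ref{cor:lln} and Theorem \ref{thm:frechet} cannot be weakened.

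\begin{theorem}\label{thm:necessary}
Fix $(\delta_k)$ and $(\sigma_k)$, and let $T_n$ denote either the inductive mean or the Fr\'echet mean. Consider all Hadamard spaces $H$, all $\mu\in H$, and all independent sequences with $d(\E X_k,\mu)\le\delta_k$ and $\Var(X_k)\le\sigma_k^2$.
\begin{enumerate}
\item $T_n\to\mu$ in $\mathcal L^2(H)$ for all of them if and only if \eqref{B} and \eqref{V} hold.
\item $T_n\to\mu$ almost surely for all of them if and only if \eqref{B} and \eqref{K} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Only necessity remains to be shown. We begin with the classical examples on the line, with $\mu=0$. The constants $X_k=\delta_k$ force $n^{-1}\sum_{k\le n}\delta_k\to0$. In the first part, $X_k=\epsilon_k\sigma_k$ forces \eqref{V}. In the second part, let $X_k$ be symmetric, with $|X_k|=k$ with probability $\min\{1,\sigma_k^2/k^2\}$ and $X_k=0$ otherwise. If \eqref{K} fails, then almost surely $|X_k|=k$ infinitely often, so the averages do not converge. In both parts we therefore have $v_n\to0$. With $\eta_k=\min\{1,\delta_k\}$, it remains to prove
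\begin{equation}\label{eq:goal}
\frac1n\sum_{k=1}^n\sigma_k\eta_k\to0.
\end{equation}

For the inductive mean, the second part of Theorem \ref{thm:sharp} gives $r_n\to0$, and hence $u_n\to0$. Splitting the sum according to a minimizing set $A$ in \eqref{eq:u}, we find $n^{-2}\sum_{k\le n}k\sigma_k\eta_k\le u_n+u_n^2$. Now \eqref{eq:goal} follows from \eqref{eq:dyadic}.

For the Fr\'echet mean, consider the unit vectors $e_k=(\eta_k,\pm\sqrt{1-\eta_k^2})$ and the points $x_k=(\eta_k+\sigma_k)e_k$. Write $\bar x_n=(\alpha_n,\beta_n)$ for the average of $x_1,\dots,x_n$. Choose the sign in $e_k$ opposite to that of $\beta_{k-1}$, and arbitrarily if $k=1$ or $\beta_{k-1}=0$. Then
\[
\alpha_n\ge\frac1n\sum_{k=1}^n\sigma_k\eta_k,\qquad|\beta_n|\le\frac{1+\max_{k\le n}\sigma_k}n\le\frac1n+v_n\to0.
\]
Build $G$ and $g_k^\pm$ as in the previous proof, now along the sets $P(\eta_ke_k,\sigma_ke_k)$. Put $\mu=0$ and $X_k=g_k^{\epsilon_k}(x_k)$. These variables are independent, with means $\eta_ke_k$ and variances $\sigma_k^2$. Each of the gluing sets contains the segment $J=[0,1]\times\{0\}$, so $d(u,X_k)=|u-x_k|$ for $u\in J$. Folding every branch back onto the original plane defines a $1$-Lipschitz map $\phi:G\to\R^2$ with $\phi\circ g_k^\pm=\mathrm{id}$. For $u\in J$ we get
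\[
\sum_{k=1}^n|\phi(b_n)-x_k|^2\le\sum_{k=1}^nd(b_n,X_k)^2\le\sum_{k=1}^nd(u,X_k)^2=\sum_{k=1}^n|u-x_k|^2,
\]
that is, $|\phi(b_n)-\bar x_n|\le|u-\bar x_n|$. Taking $u=(\min\{\alpha_n,1\},0)$ yields
\[
d(b_n,\mu)\ge|\phi(b_n)|\ge|\bar x_n|-|u-\bar x_n|\ge\min\{\alpha_n,1\}-|\beta_n|.
\]
So $b_n\to\mu$ forces $\alpha_n\to0$, which gives \eqref{eq:goal}.
\end{proof}

\section{Discussion}

For independent data, the fluctuations of the inductive mean obey the Euclidean second moment bounds, whatever the means are. The effect of curvature lies in the bias, and the term $\sigma_k\min\{1,\delta_k\}$ in \eqref{B} describes it exactly. For example, take $\sigma_k=\log(k+2)$ and $\delta_k=1/\log(k+2)$. The means converge to $\mu$ and the standard deviations grow only logarithmically. Nevertheless, by Theorem \ref{thm:necessary}, each of $S_n$ and $b_n$ can fail to converge to $\mu$.

K\"ostenberger and Stark also ask when $\E\, d(S_n,b_n)^2\le C/n$. Let the $X_k$ be independent, and let $\bar b_n$ be the barycenter of the average of the first $n$ laws. Sch\"otz \cite[Theorem 3.1]{schoetz} proved $\E\, d(b_n,\bar b_n)^2\le\frac1{2n^2}\sum_{k\le n}\E\, d(X_k,X_k')^2$, where $X_k'$ is an independent copy of $X_k$. This is at most $2v_n^2$, so Theorem \ref{thm:center} gives
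\[
|d_2(S_n,b_n)-d(s_n,\bar b_n)|\le(1+\sqrt2)v_n.
\]
For bounded variances, their estimate therefore holds if and only if the deterministic distances $d(s_n,\bar b_n)$ are $O(n^{-1/2})$.

Two questions are not settled here. For independent data and fixed $n$, we have determined the worst mean squared error only up to a factor $2$. Also, the necessity of \eqref{B} refers to the class of all Hadamard spaces, and our examples have branching geodesics. In a Hilbert space the product term in \eqref{B} is not needed. We do not know the exact condition for the manifold of positive definite matrices.

\end{document}
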